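# Approximability of matroidal node-deletion problems of every arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted node-deletion problems for matroidal properties of directed graphs, hypergraphs and, in general, structures with finitely many types of edges. The property is assumed to be testable in polynomial time. To each such property we attach one number $m$, its *width*. If $m$ is finite, the problem can be approximated with ratio $m+O(\log 2m)$, where the hidden constant depends only on the edge types. For $m\ge2$, ratio $m-\varepsilon$ is impossible, assuming the Unique Games Conjecture and NP ⊄ BPP. If $m$ is infinite, the best ratio is $\Theta(\log n)$ unless P = NP. Moreover, if P ≠ NP, Fujito's local ratio algorithm attains a constant ratio on every such problem on which any polynomial time algorithm does. For directed graphs, and for uniform hypergraphs of arity at least 3, we describe the properties of finite width explicitly.

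## 1. Introduction

An instance of the node-deletion problem ND(π) is a graph with nonnegative weights on its nodes. A solution is a node set whose removal leaves a graph with the property π, and a lightest solution is wanted. Lewis and Yannakakis [14] proved ND(π) NP-hard for every nontrivial hereditary π, and asked how its approximability depends on the combinatorial structure of π. A constant ratio is attainable when π has finitely many minimal forbidden graphs. Lund and Yannakakis [15] conjectured that it is attainable in no other case. The feedback vertex set problem, which has ratio 2 [1, 2], refutes this.

Fujito [6] traced the exception to a matroid. He called π *matroidal* if the edge sets satisfying it are the independent sets of a matroid. He gave one local ratio algorithm for all such properties, with weights taken from the dual rank function. It has ratio 2 for the uniform, cycle and bicircular matroids of graphs, and for a partition matroid of directed graphs. He closed with two questions: how far does the power of his algorithm extend, and how large is the class of properties with a constant ratio?

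We answer both questions for matroidal properties, with edges of any arity and of any finite number of types.

### 1.1. Known results on matroidal properties

Matroids invariant under renaming of nodes were studied by Kalai [12] as symmetric matroids; see [9] for a recent account of the undirected case. They include count matroids, generic rigidity matroids and the matroids of simplicial homology. There are uncountably many already on undirected graphs.

The known approximation results concern particular families. Fujito [7] extended ratio 2 to uniformly sparse matroidal properties of graphs. Fujito, Kimura and Mizuno [8] obtained ratio $\max\{2,k+1\}$ for directed graphs of in-degree at most $k$. Chandrasekaran, Chekuri and Kulkarni [3] proved logarithmic hardness for the union of $k\ge2$ copies of the bicircular matroid. As they note, every matroidal problem is a submodular cover problem, so Wolsey's greedy algorithm [20] gives ratio $O(\log n)$ on $n$ nodes.

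### 1.2. Our results and outline of the paper

We introduce an operation of *pinning* nodes. The *width* of π is the supremum of the number of pinned nodes on a circuit of a pinned matroid. In the cycle matroid, for instance, pinning identifies the pinned nodes with each other. A circuit is then a cycle through at most one pinned node or a path between two, so the width is 2.

**Theorem 1.** *Consider structures with $c$ types of edges, each of arity at most $r$. Let π be a nontrivial matroidal property of them that is testable in polynomial time, and let $m$ be its width.*

1. *If $m$ is finite, Fujito's algorithm has a constant ratio for ND(π), and another polynomial time algorithm has ratio*
$$m+(r+1)\ln m+\ln c+3 .$$
2. *If $2\le m<\infty$ and NP ⊄ BPP, no polynomial time algorithm has ratio $m-1-\varepsilon$, for any $\varepsilon>0$. If the Unique Games Conjecture also holds, none has ratio $m-\varepsilon$.*
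3. *If $m$ is infinite, ND(π) has ratio $O(\log n)$, and for some $\gamma>0$ it is NP-hard to approximate within $\gamma\ln n$, even with unit weights.*

A proof of the Unique Games Conjecture has recently been posted [18]; we keep it as an explicit hypothesis.

If P ≠ NP, no matroidal property therefore lies between constant and logarithmic approximability, and Fujito's algorithm covers the whole constant side. We also show that the boundary conjectured by Lund and Yannakakis is the correct one for matroidal properties of $r$-uniform hypergraphs, $r\ge3$.

Section 2 fixes notation, and Section 3 develops pinning. Finite width is treated in Section 4 and infinite width in Section 5. Section 6 specializes the results to hypergraphs and directed graphs. The rank formula underlying pinning is proved in Section 7, and Section 8 contains final remarks.

## 2. Notation and definitions

Fix $c$ *edge types*. Each has an arity $k$, where $1\le k\le r$, and a group of permutations of $k$ positions. An *edge* of that type is a $k$-tuple of distinct nodes, taken up to the group. Nodes come from a countably infinite set.

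Let $K(U)$ be the set of all edges with nodes in $U$, so that $|K(U)|\le c|U|^r$. A *structure* is a pair $G=(V,E)$ with $V$ finite and $E\subseteq K(V)$. The set of nodes of an edge set $F$ is $V(F)$. The set of edges of $G$ meeting a node set $X$ is $\delta(X)$.

A property π is *matroidal* if the finite edge sets satisfying it are the independent sets of a matroid $M$ that is invariant under renaming of nodes. Isolated nodes play no role. The property is *nontrivial* if some structure violates it. From now on π is nontrivial and matroidal. In statements about algorithms and hardness, it is also testable in polynomial time. Any algorithm with a finite ratio provides such a test, since it recognizes optimum zero.

We write $\rho$ for the rank function of $M$ and $\nu(F)=|F|-\rho(F)$ for its nullity. The *rank proportional* weight of a node $u$ in $G$ is
$$\bar w(u)=\nu(E)-\nu(E-\delta(u)),$$
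the dual rank of $\delta(u)$. The function $X\mapsto\nu(E)-\nu(E-\delta(X))$ is monotone and submodular. Hence $\bar w(u)$ cannot grow when other nodes are deleted, and
$$\bar w(X)\ge\nu(E)\quad\text{for every solution }X. \tag{1}$$

Fujito's algorithm subtracts the largest possible multiple of $\bar w$ from the weights, recurses on the nodes of positive weight, and extends the result to a minimal solution. By [6, Theorem 4] and (1), it has ratio $\alpha$ if $\bar w(X)\le\alpha\nu(E)$ for every minimal solution $X$ in every structure. The proof of that theorem makes no use of the arity of edges.

## 3. Pinning and the width of a property

A *complex* is a nonempty finite family of finite node sets, its *faces*, that is closed under taking subsets. We use two kinds repeatedly:

- $[X]$ consists of $\emptyset$ and the singletons of a node set $X$;
- $\langle F\rangle$ is the smallest complex containing the node set of every edge of $F$.

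If $P$ is a nonempty maximal face of $\Delta$, then $\Delta-P$ denotes $\Delta$ without this one face.

For a finite set $B$ of *ground nodes* and a complex $\Delta$ avoiding $B$, put
$$L(\Delta)=\{e: V(e)-B\in\Delta\}.$$

**Lemma 2.** *There is an integer $b$ such that, whenever $|B|\ge b$, there are integers $a_0,a_1,\ldots\ge0$, with $a_j=0$ for $j>r$, satisfying*
$$\rho(L(\Delta))=\sum_{A\in\Delta}a_{|A|}\quad\text{for every complex }\Delta\text{ avoiding }B.$$

The proof is given in Section 7. Fix $B$ with $|B|=b$, and let $a=\max_j a_j$. Edges and complexes avoid $B$ unless stated otherwise.

Let $M_\Delta$ be obtained from $M$ by contracting $L(\Delta)$, the contracted edges being kept as loops. Its nullity is
$$\nu_\Delta(F)=|F|+\rho(L(\Delta))-\rho(F\cup L(\Delta)).$$
We call its circuits *circuits over* $\Delta$, and likewise for dependent and independent sets. For a node set $X$, "over $X$" means over $[X]$, and $\nu_X$ means $\nu_{[X]}$. The nodes of $X$ are then *pinned*.

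**Lemma 3.** *The following hold for all complexes $\Delta,\Delta'$ and finite edge sets $F$.*

1. *(Monotonicity.) If $\Delta\subseteq\Delta'$, then $\nu_{\Delta'}(F)-\nu_\Delta(F)$ lies between $0$ and $a|\Delta'\setminus\Delta|$ and is nondecreasing in $F$. Every circuit over $\Delta$ is a union of circuits over $\Delta'$. The same holds with $M$ in place of $M_\Delta$, the upper bound being $a|\Delta'|$.*
2. *(Supermodularity.) $\nu_\Delta(F)+\nu_{\Delta'}(F)\le\nu_{\Delta\cup\Delta'}(F)+\nu_{\Delta\cap\Delta'}(F)$.*
3. *(Locality.) $\nu_\Delta(F)=\nu_{\Delta\cap\langle F\rangle}(F)$.*
4. *(Additivity.) If $F_1,\dots,F_k$ are disjoint and $\langle F_i\rangle\cap\langle F_j\rangle\subseteq\Delta$ for $i\ne j$, then their union is their direct sum in $M_\Delta$.*
5. *(Invariance.) $\nu_\Delta(F)$ does not change when nodes are renamed, or when $B$ is replaced by another ground set of size at least $b$.*

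*Proof.* (1) With $L=L(\Delta)$ and $L'=L(\Delta')$, the difference equals
$$\big(\rho(L')-\rho(L)\big)-\big(\rho(F\cup L')-\rho(F\cup L)\big).$$
Apply Lemma 2 and the submodularity of $\rho$. An edge spanned by the rest of a circuit remains so after further contraction. For $M$ itself take $L=\emptyset$.

(2) The map $L$ preserves unions and intersections. As functions of $\Delta$, $\rho(L(\Delta))$ is modular by Lemma 2, and $\rho(F\cup L(\Delta))$ is submodular.

(3) Use (2) with $\Delta'=\langle F\rangle$. Both $\nu_{\Delta'}(F)$ and $\nu_{\Delta\cup\Delta'}(F)$ equal $|F|$, which gives one inequality. The other follows from (1).

(4) Let $F'=F_1\cup\dots\cup F_{k-1}$. By (3), $F_k$ has the same rank over $\Delta\cup\langle F'\rangle$ as over $\Delta$. Since $F'\subseteq L(\langle F'\rangle)$, contracting $F'$ in $M_\Delta$ does not lower the rank of $F_k$. Use induction on $k$.

(5) By symmetry we need only consider enlarging $B$ to $B\cup B'$. This amounts to keeping $B$ and replacing $\Delta$ by $\{A\cup A':A\in\Delta,\ A'\subseteq B'\}$. Apply (3). ∎

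Repeated use of supermodularity gives, for distinct nonempty maximal faces $P_1,\dots,P_k$,
$$\nu_\Delta(F)-\nu_{\Delta-P_1-\dots-P_k}(F)\le\sum_i\big(\nu_\Delta(F)-\nu_{\Delta-P_i}(F)\big). \tag{2}$$

**Definition.** The *width* of π is
$$m=\sup\{|V(C)\cap X| : X\text{ is a finite node set and }C\text{ is a circuit over }X\}.$$

Since π is nontrivial, $m\ge1$. We also use two auxiliary constants. Let $g$ be the maximum of $\nu_\emptyset(F)-\nu(F)$. Let $d$ be the least positive integer bounding all the differences $\nu_X(F)-\nu_{X-x}(F)$. Both are finite by monotonicity.

Here are some examples.

- The cycle and bicircular matroids have $m=2$, $d=1$ and $g=0$. In both, circuits over $X$ are connected, and a path between two pinned nodes is dependent.
- "In-degree at most $k$", with $k\ge1$, has $m=k+1$, $d=k$ and $g=0$. A circuit is one arc into a pinned node, or $k+1$ arcs into an unpinned node.
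- The matroid of rank zero on $k$-uniform hypergraphs gives the hitting set problem, and $m=k$.

Pinning often has a direct meaning. Call $F$ *loose on* $X$ if each of its edges has at most one node in $X$ and at least one outside $X$. By additivity, $t$ copies of such an $F$ glued along $X$ have nullity $t\,\nu_X(F)$ over $X$. Monotonicity gives the **duplication principle**: these copies satisfy π for every $t$ if and only if $F$ is independent over $X$.

We need one more gluing construction. Given an edge set $C$, a complex $\Sigma$ and a face $P$, take $s$ copies of $(C,\Sigma)$ that share the nodes of $P$ and are otherwise disjoint. Their union $(C^s,\Sigma^s)$ is the *$s$-star at $P$*.

**Lemma 4.** *Let $C$ be a circuit over $\Sigma$, and let $P$ be a nonempty maximal face containing no edge of $C$. Then $C^s$ is a circuit over $\Sigma^s-P$ for some $s\ge1$.*

*Proof.* By locality and additivity, the circuits in $C^s$ over $\Sigma^s$ are the $s$ copies of $C$. Removing $P$ lowers the nullity by at most $a$, so $C^s$ remains dependent if $s>a$. Take the least $s$ for which it does. Every circuit over $\Sigma^s-P$ is a union of copies, and by locality fewer than $s$ copies are independent. ∎

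## 4. Properties of finite width

In this section $m$ is finite.

### 4.1. The local ratio algorithm

**Lemma 5.** *In every structure, every node set $X$ satisfies*
$$\bar w(X)\le m(\nu(E)+g)+(m-1)d\,|X|.$$
*If $X$ is a minimal solution, then $d$ may be replaced by $d-1$, and $|X|\le\nu(E)$.*

*Proof.* Call a sequence of circuits *triangular* if each has an edge lying in none of the earlier ones. The nullity of a set is the greatest length of such a sequence in it; fundamental circuits attain this length. Subsequences of a triangular sequence are triangular.

Put $k=\nu_X(E)$, and take a triangular sequence of $k$ circuits over $X$. Those not touching $x$ lie in $E-\delta(x)$. Thus $k-\nu_X(E-\delta(x))$ is at most the number touching $x$, and
$$\sum_{x\in X}\big(k-\nu_X(E-\delta(x))\big)\le mk. \tag{3}$$

By monotonicity and then locality,
$$\bar w(x)\le\nu_{X-x}(E)-\nu_{X-x}(E-\delta(x))
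=\big(k-\nu_X(E-\delta(x))\big)-\big(k-\nu_{X-x}(E)\big).$$
Let $\Lambda=k-\nu_\emptyset(E)$, which is at most $d|X|$. By (2), the terms $k-\nu_{X-x}(E)$ sum to at least $\Lambda$. Therefore
$$\bar w(X)\le mk-\Lambda=m\,\nu_\emptyset(E)+(m-1)\Lambda,$$
which proves the first claim.

Now let $X$ be a minimal solution. For each $x\in X$ there is a circuit of $M$ in $E$ touching $X$ exactly in $x$. Choose in it an edge $e_x$ at $x$. These circuits form a triangular sequence, so $|X|\le\nu(E)$. By monotonicity, each contains a circuit $C_x$ over $X$ with $e_x\in C_x$.

Take a triangular sequence of $k-|X|$ circuits over $X$ in $E-\{e_x:x\in X\}$, and append the circuits $C_x$. With this sequence, the right side of (3) improves to $mk-(m-1)|X|$. ∎

**Theorem 6.** *For a property of finite width, Fujito's algorithm has ratio at most $m+(m-1)(d-1)+mg$.*

*Proof.* A nonempty minimal solution has $1\le|X|\le\nu(E)$. Apply Lemma 5. ∎

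For the cycle, bicircular and partition matroids of [6], this bound is exactly 2.

### 4.2. An algorithm with ratio close to the width

We first bound $d$ in terms of the width and the edge types.

**Lemma 7.** $d\le c\,m^r$.

*Proof.* Let $F$ be an edge set and $x\in X$. Take a set $W$ of $m-1$ new nodes, and put
$$F_0=K(W+x),\qquad F_1=F-F_0,\qquad U=X\cup V(F)\cup W.$$

We claim that every circuit $C\subseteq F_1$ over $U$ is dependent in $M_{[U-x]}/F_0$. If $x\notin V(C)$, this is locality. Otherwise $C$ has $k\ge1$ further nodes and no edge with node set $\{x\}$. By Lemma 4, some $s$-star of $C$ at $\{x\}$ is a circuit over its $sk$ nodes other than $x$. Hence $sk\le m$. The other $s-1$ copies can therefore be placed inside $F_0$, which proves the claim.

It follows that $\nu_{U-x}(F_0\cup F_1)\ge\nu_U(F_1)$. By additivity, $\nu_U(F_0\cup F_1)=\nu_U(F_0)+\nu_U(F_1)$. Supermodularity and monotonicity now give
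$$\nu_X(F)-\nu_{X-x}(F)\le\nu_U(F_0\cup F_1)-\nu_{U-x}(F_0\cup F_1)\le|F_0|\le c\,m^r.\qquad∎$$

Put $D=md$ and $H=1+\frac12+\dots+\frac1D$. Split each rank proportional weight into a light and a heavy part:
$$\ell(u)=\min\{\bar w(u),D\},\qquad h(u)=\bar w(u)-\ell(u).$$
We handle the heavy parts by local ratio and the light parts greedily. Okun and Barak [17] combined these two methods for bounded degree deletion. Here they run simultaneously.

**Algorithm.** The input is $G$ with weights $w$.

1. Set $X=\emptyset$, $p=0$ and $w'=w$.
2. While the nullity of $G-X$ exceeds $mg$, do the following.
   - Compute $\bar w,\ell,h$ in $G-X$, taking them to be zero on $X$.
   - Raise $p$ at unit rate and lower each $w'(u)$ at rate $h(u)$, until $w'(u)=Hp\,\ell(u)$ for some $u$ with $\bar w(u)>0$.
   - Add this $u$ to $X$.
3. Return $X$ together with an optimal solution of $G-X$.

Each iteration solves one linear equation per node. By Lemma 5, step 3 need only examine sets of at most $mg$ nodes. The running time is thus polynomial for fixed π.

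**Theorem 8.** *For a property of finite width, the algorithm has ratio at most*
$$m+2+H\le m+(r+1)\ln m+\ln c+3.$$

*Proof.* Regard $p$ as time. Let $N_p$ be the nullity of $G-X$ at time $p$, and let $\Phi=\int N_p\,dp$ over the duration of step 2. Since $\bar w$ only drops, $w'(u)\ge Hp\,\ell(u)$ holds throughout.

We first show that $\Phi$ is at most the optimum. Fix $u$ and let $z$ be the final value of $w'(u)$. Then $\int h(u)\,dp=w(u)-z$. For $1\le j\le D$, let $t_j$ be the length of the initial period during which $\bar w(u)\ge j$. After time $t_j$, the value $w'(u)$ no longer changes. Letting $p$ approach $t_j$ in the invariant gives $z\ge Hjt_j$. Hence
$$\int\ell(u)\,dp=\sum_{j=1}^D t_j\le z,\qquad\text{and so}\qquad\int\bar w(u)\,dp\le w(u).$$
Summing over an optimal solution $X^*$ and applying (1) in each $G-X$ gives $\Phi\le w(X^*)$.

A node $u$ chosen at time $p_u$ has weight $\int h(u)\,dp+Hp_u\ell(u)$, with $\ell(u)$ taken just before the choice. Lemma 5, applied to the nodes with $\bar w(u)>D$, shows that at all times
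$$\sum_u h(u)\le m(N_p+g)\le(m+1)N_p .$$
Choosing $u$ lowers the nullity by $\bar w(u)\ge\ell(u)$, so $\sum_{u\in X}p_u\ell(u)\le\Phi$. Thus $w(X)\le(m+1+H)\Phi$, and step 3 adds at most $w(X^*)$. Finally $H\le1+\ln(md)$, and Lemma 7 applies. ∎

### 4.3. The lower bound

Vertex cover in $m$-uniform hypergraphs is NP-hard to approximate within $m-1-\varepsilon$ for $m\ge3$ [4]. Under the Unique Games Conjecture it is NP-hard within $m-\varepsilon$ for $m\ge2$ [13]. Part 2 of Theorem 1 therefore follows from the next result.

**Theorem 9.** *Suppose that $2\le m<\infty$ and that ND(π) has a polynomial time algorithm with ratio $\alpha$. Then, for every $\varepsilon\in(0,1)$, vertex cover in $m$-uniform hypergraphs has a randomized polynomial time algorithm with ratio $\alpha/(1-\varepsilon)$.*

*Proof.* We first make the hypergraph *linear*, meaning that two hyperedges share at most one node. This step is known [10, 11]; we recall it for completeness.

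Let there be $k$ hyperedges, and put $\lambda=\lceil16m\varepsilon^{-m}\rceil$ and $q=10(\lambda km)^2$. Replace every node by a cloud of $q$ nodes. For each hyperedge, draw $\lambda q$ independent uniform transversals of its clouds.

Fix a hyperedge and, in each of its clouds, a subset of size at least $\varepsilon q$. By Chernoff's bound, more than $q$ draws fall inside these subsets except with probability $e^{-2mq}$. There are at most $k2^{mq}$ such choices. The expected number of pairs of draws sharing two nodes is at most $(\lambda km)^2/4$. Discard both members of every such pair. With probability at least $2/3$, at most $q$ draws are discarded and every choice of subsets retains a draw.

The resulting hypergraph is linear, and its optimum is at most $q$ times the original one. Given a cover of it, the clouds with more than $(1-\varepsilon)q$ chosen nodes cover the original hypergraph.

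It remains to encode a linear hypergraph $(X,\mathcal S)$ exactly. Take a circuit $C$ over some node set with exactly $m$ pinned nodes. Since $m\ge2$, no edge of $C$ consists of a single pinned node. For each $S\in\mathcal S$, take a copy $C_S$ whose pinned nodes are $S$ and whose other nodes are new. By additivity, the copies form a direct sum over $X$.

Choose a base $I_0$ of $K(B)$, and for each $x\in X$ extend it to a base $I_0\cup I_x$ of $K(B+x)$. By Lemma 2, the union $I$ of these bases is a base of $L([X])$. The instance consists of $I$ and all the $C_S$; in particular, it contains the ground nodes. Nodes of $X$ have weight 1, and all others have weight $|X|+1$.

If $Y\subseteq X$ is a cover, deleting it removes an edge from every $C_S$. What remains of the copies is independent over $X$, so $Y$ is a solution. If $Y$ misses some $S$, then $C_S$ and a base of $L([S])$ survive, so $Y$ is not a solution. A solution not contained in $X$ can be replaced by the lighter solution $X$. ∎

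## 5. Properties of infinite width

Infinite width supplies circuits with many pinned nodes, but says nothing about their size. We shall extract one finite configuration from which circuits of linear size can be built.

A *switch* consists of a circuit $C$ over a complex $\Sigma$, two distinct maximal faces $P,Q$ of $\Sigma$, and a node $x$, such that

- $C$ is independent over $\Sigma-P$ and over $\Sigma-Q$;
- $x\in V(C)-Q$, and $\{x\}$ is a face of $\Sigma$ other than $P$.

Informally, $C$ carries a dependency from $P$ to $Q$, and deleting $x$ interrupts it. No edge of $C$ has its node set in $\Sigma$. Such an edge would be all of $C$, and it would remain a loop over $\Sigma-P$ or over $\Sigma-Q$.

**Lemma 10.** *A property of infinite width has a switch.*

*Proof.* Let $F$ be a circuit over $X$ with sufficiently many pinned nodes, and choose an edge at each of them. By the sunflower lemma, we find edges $e_1,\dots,e_n$ of $F$, with $n$ as large as we wish, such that

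- their node sets $A_1,\dots,A_n$ intersect pairwise in the same set $Z$;
- each $A_i-Z$ contains a node $x_i\in X$.

For an index set $I$, let $\Delta_I$ be the complex generated by $[X]$, $Z$ and the sets $A_i$ with $i\in I$. Let $N_i$ be the dual of the restriction of $M_{\Delta_{\{i\}}}$ to $F$. Its rank is at most $q=1+a2^r$, by monotonicity.

By Ramsey's theorem, there is a set $J$ of $2q+1$ indices with the following property. For $s\le q$ and $i_0<\dots<i_s$ in $J$, whether $\{e_{i_1},\dots,e_{i_s}\}$ is independent in $N_{i_0}$ depends only on $s$. So does whether $\{e_{i_0},\dots,e_{i_{s-1}}\}$ is independent in $N_{i_s}$.

Let $j$ be the median of $J$, and put $I=J-j$. For $i\in I$ with $i<j$, the edges $e_l$ with $l\in J$ and $l>i$ form a uniform matroid of rank at most $q$ in $N_i$. Hence the $q$ of them with $l>j$ span $e_j$. The case $i>j$ is symmetric. Thus, for every $i\in I$, the set $\{e_l:l\in I\}$ spans $e_j$ in $N_i$. The complement of a circuit is a flat of the dual matroid, so we obtain:

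(∗) For $i\in I$, every circuit in $F$ over $\Delta_{\{i\}}$ that contains $e_j$ also contains some $e_l$ with $l\in I$.

By monotonicity, $e_j$ lies in a circuit $C\subseteq F$ over $\Delta_I$. The edges $e_l$ with $l\in I$ are loops over $\Delta_I$, so $C$ contains none of them. If $C$ is dependent over a subcomplex of $\Delta_I$, it is a circuit over that subcomplex. By (∗), $C$ is therefore independent over $\Delta_{\{i\}}$ for every $i\in I$.

Choose a minimal complex $\Sigma$ with $\Delta_\emptyset\subseteq\Sigma\subseteq\Delta_I$ over which $C$ is dependent. It lies in no $\Delta_{\{i\}}$ with $i\in I$, so it has two distinct maximal faces $P,Q$ outside $\Delta_\emptyset$. By minimality, removing either one makes $C$ independent. Each lies in some $A_i$ with $i\ne j$, so neither contains $x_j$. Hence $(C,\Sigma,P,Q,x_j)$ is a switch. ∎

The next construction plays the role of the tree gadgets used in [3] for unions of bicircular matroids.

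**Lemma 11.** *Suppose that π has a switch. Then for every $N\ge1$ there are a set $X$ of $N$ nodes and a circuit over $X$ that touches all of $X$, is loose on $X$, and has $O(N)$ edges. In particular, the width is infinite. If π is testable in polynomial time, the circuit can be constructed in time polynomial in $N$.*

*Proof.* Let $s_P$ and $s_Q$ be the star sizes given by Lemma 4 at $P$ and at $Q$. Both are at least 2, by the definition of a switch.

Start with a path on $2N$ vertices, the *spine*, labelled $P$ and $Q$ alternately. Attach leaves of the opposite label until each spine vertex $p$ has degree $s(p)$, equal to $s_P$ or $s_Q$ according to its label. Call the edges of this tree *branches*. Their number is
$$k=1+\sum_{p\text{ in the spine}}(s(p)-1).$$

Take one common copy of $P\cap Q$. For each tree vertex $p$, extend it by new nodes to a copy $P_p$ of the label of $p$. For each branch $t$, take a copy $(C_t,\Sigma_t)$ of $(C,\Sigma)$ in which $P$ and $Q$ are the copies at the two ends of $t$, and all other nodes are new. Put
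$$F=\bigcup_t C_t,\qquad\Delta=\bigcup_t\Sigma_t .$$

Two copies share exactly $P_p$ if their branches meet at $p$, and exactly $P\cap Q$ otherwise. Hence the $C_t$ are disjoint, and each $P_p$ is a maximal face of $\Delta$. By locality and additivity, $\nu_\Delta(F)=k$.

Let $p$ be a spine vertex. Over $\Delta-P_p$, the set $F$ is the direct sum of the $s(p)$-star at $P_p$ and the remaining copies $C_t$. Each summand is a circuit, so removing $P_p$ lowers the nullity by $s(p)-1$.

Let $\Delta'$ be $\Delta$ with the faces $P_p$ of all spine vertices removed. By (2),
$$\nu_{\Delta'}(F)\ge k-\sum_p(s(p)-1)=1 .$$
For each spine vertex $p$, a circuit in $F$ over $\Delta'$ is a union of circuits over $\Delta-P_p$. It therefore contains the whole star at $p$ or is disjoint from it. Consecutive stars overlap and the stars cover $F$. So $F$ itself is a circuit over $\Delta'$.

There are at least $N$ copies of $x$; let $X$ consist of $N$ of them. Then $[X]\subseteq\Delta'$, and no face of $\Delta'$ or edge of $F$ contains two nodes of $X$.

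It remains to pass from $\Delta'$ to $[X]$. Let $B'$ be a set of $b$ new nodes, and let
$$R=\bigcup_{A\in\Delta'}K(A\cup B').$$
This set has $O(N)$ edges and is disjoint from $F$. Fix $e\in F$. By invariance, with $B'$ as ground set, $(F-e)\cup R$ spans $e$ in $M$. Hence there is a circuit $F'\subseteq F\cup R$ over $X$ containing $e$, and it can be found with polynomially many tests of π.

Both $R$ and $L([X])$ are contracted when $M_{\Delta'}$ is formed with the ground set $B\cup B'$. So $F'\cap F$ is dependent over $\Delta'$, which forces $F\subseteq F'$. Thus $F'$ touches all of $X$. No edge of $F'$ has two nodes in $X$. None consists of a single node of $X$ either, since $F'$ is not a loop. ∎

**Theorem 12.** *If π has infinite width, the hitting set problem, with sets of unrestricted size, reduces in polynomial time to ND(π) with unit weights. The reduction preserves the optimum, and every solution yields a hitting set that is no larger.*

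*Proof.* Let $\mathcal S$ be a family of nonempty subsets of $X$, and put $t=|X|+a(|X|+1)+1$. For each $S\in\mathcal S$, take $t$ copies of the circuit from Lemmas 10 and 11, with pinned set $S$ and all other nodes new. The instance is the union of these copies. They are loose on $X$, so they form a direct sum over $X$.

Deleting a hitting set removes an edge from every copy. The remainder is independent over $X$, hence independent in $M$.

Conversely, let $Y$ be a solution. If $|Y|>|X|$, return $X$. Otherwise suppose that $Y$ misses some $S\in\mathcal S$. Then more than $a(|X|+1)$ of the copies for $S$ survive intact. The remaining structure has nullity greater than $a(|X|+1)$ over $X$, and so has positive nullity in $M$. This is a contradiction, so $Y\cap X$ is a hitting set. ∎

Hitting set is NP-hard to approximate within some constant multiple of the logarithm of the instance size [5]. The greedy algorithm [20] has ratio at most $1+\ln|E|=O(\log n)$ for ND(π). This completes the proof of Theorem 1.

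## 6. Uniform hypergraphs and directed graphs

### 6.1. Uniform hypergraphs

**Theorem 13.** *For a nontrivial matroidal property of $r$-uniform hypergraphs, $r\ge3$, the following are equivalent:*

1. *the width is finite;*
2. *the rank of $M$ is finite;*
3. *there are finitely many minimal forbidden hypergraphs.*

*When they hold, the width is $r$ and ND(π) can be approximated with ratio $r$.*

*Proof.* Let $e$ be an edge with node set $A$. By supermodularity, the complexes on $A$ over which $\{e\}$ is dependent are closed under intersection. By symmetry, the smallest one, $\Sigma$, consists of all subsets of $A$ of size at most some $j$.

If $j=r$, additivity makes every hypergraph independent over the complex of proper subsets of its edges. Then π would be trivial.

If $j=0$, then $K(B)$ spans every edge avoiding $B$, so $M$ has rank at most $a_0$. Circuits have bounded size, and (3) holds. Every edge is a loop over every $X$, so the width is $r$. To obtain ratio $r$, guess the at most $a_0$ surviving edges and apply an $r$-approximation for hitting the others.

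If $1\le j<r$, let $P,Q$ be distinct $j$-subsets of $A$. Take $x\in P-Q$ if $j\ge2$, and $x\in A-P-Q$ if $j=1$. This makes $\{e\}$ a switch, so the width is infinite. Disjoint edges are independent by additivity, so the rank is infinite. Finally, apply the construction of Theorem 12 to a single set $S$. The resulting hypergraph violates π, and each of its violating induced subhypergraphs contains $S$. Since $S$ can be arbitrarily large, (3) fails. ∎

### 6.2. Directed graphs

Directed graphs here have no loops. A *digon* is a pair of opposite arcs.

**Theorem 14.** *A nontrivial matroidal property of directed graphs has finite width if and only if, for some $t$, one of the following holds.*

- *(a) The in-star or the out-star with $t$ arcs violates π.*
- *(b) Both orientations of $K_{2,t}$ that direct all edges from one side to the other violate π.*
- *(c) Every directed graph without digons satisfies π, but $K_{2,t}$ with each edge replaced by a digon does not.*

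*If the width is finite and (a) holds for no $t$, the width is 2.*

*Proof.* By the duplication principle, (a) says that an arc is dependent over its head or over its tail. Suppose it is the head. The arcs entering $v$ are then spanned by $L([\{v\}])$. By Lemma 2, over any $X$ the in-stars form a direct sum of matroids of rank at most $a$. Circuits have at most $a+1$ arcs, so the width is finite.

Assume from now on that (a) fails. We define *links* in two cases.

- If an arc is dependent over its two nodes, the links are the arcs. The rank is then linear in the number of nodes, so large tournaments violate π and (c) fails.
- Otherwise, additivity shows that all directed graphs without digons satisfy π, so (b) fails. Since π is nontrivial, a digon is a circuit over its two nodes. The links are the digons.

In both cases, every circuit over a node set is a union of links.

If the links are digons and a digon is dependent over one of its nodes, then by symmetry and supermodularity it is dependent with no node pinned. The circuits over any $X$ are then the digons, the width is 2, and (c) holds. We may therefore assume that a link is independent over either node alone.

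Apply Lemma 4 at each end of a link. Suppose that one of the resulting stars has at least three links. If a leaf is unpinned, its link lies in no circuit, even with the centre pinned. The star is thus a switch, with three leaves providing $P$, $Q$ and $x$.

By the duplication principle, both stars have exactly two links if and only if (b) or (c) holds. It remains to show that the width is then 2.

Form an auxiliary multigraph whose edges are the links. If the links are arcs and a directed path of length two is independent over its ends, split each node into a head vertex and a tail vertex. Otherwise leave the nodes unsplit. A vertex is pinned if its node is.

Consider a path of $k$ links in this multigraph, with pinned ends and unpinned inner vertices. With all nodes pinned it has nullity $k$. The two links at an inner vertex are dependent over their far ends. So unpinning one node lowers the nullity by at most the number of inner vertices belonging to it. By (2), the path is dependent. A circuit that is connected in the auxiliary multigraph therefore touches at most two pinned nodes.

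In the unsplit case, every circuit is connected by additivity. In the split case, pin two new nodes $y,z$. By additivity, the arcs $(v,y)$ and $(z,v)$, taken for all unpinned $v$, form an independent set. It has one arc for each unpinned auxiliary vertex. By the statement about paths, each original arc is spanned by the arcs belonging to its unpinned ends. Different components are thus spanned by disjoint parts of an independent set, and circuits are again connected. ∎

## 7. Proof of Lemma 2

The lemma is an analogue, for matroids with no linear representation assumed, of Nagpal's shift theorem for FI-modules [16]. Kalai [12] studied the ranks of complete hypergraphs in symmetric matroids. Our use of an ordering and Dickson's lemma follows the Gröbner method, as in [19].

Fix a node set $A$ with $1\le|A|\le r$. Call the other nodes *outer*, and name them $1,2,3,\dots$. Let $T$ be the set of edges containing all of $A$, and let $Y$ be the set of all other edges.

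The *shape* of an edge of $T$ is obtained by renaming its outer nodes $1,2,\dots$ in increasing order. There are finitely many shapes. Order $T$ colexicographically by the sets of outer nodes, breaking ties by a fixed order of the shapes. Strictly increasing maps of the outer nodes preserve this order. For each $n$, the edges whose outer nodes lie in $\{1,\dots,n\}$ form an initial segment.

Call $e\in T$ *redundant* if it is spanned by a finite set $W$ consisting of edges of $Y$ and earlier edges of $T$. Call $W+e$ a *witness*. A strictly increasing map sends a redundant edge and its witness to a redundant edge and its witness.

To an edge with outer nodes $v_1<\dots<v_k$, assign the vector
$$(v_1,\ v_2-v_1,\ \dots,\ v_k-v_{k-1}).$$
If two edges have the same shape and the vector of the first is coordinatewise at most that of the second, a strictly increasing map sends the first to the second. By Dickson's lemma, all redundant edges are images of finitely many of them. Hence there is a $b$ such that every redundant edge has a witness with at most $b$ outer nodes. Choose one $b$ that serves all sizes of $A$.

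Let $B=\{1,\dots,n\}$ with $n\ge b$. Put
$$T_B=T\cap K(A\cup B),\qquad Y_B=Y\cap K(A\cup B).$$
Take a redundant edge $e\in T_B$ and a witness with at most $b$ outer nodes. The edges of $T$ in the witness lie in $T_B$, since $T_B$ is an initial segment. Move the nodes of the witness outside $A\cup B$ injectively to nodes of $B$ that the witness does not use. This fixes its edges in $T$ and sends its edges in $Y$ into $Y_B$. Thus $e$ is spanned by $Y_B$ and earlier edges of $T_B$.

Consequently, for every finite $Y'$ with $Y_B\subseteq Y'\subseteq Y$, the difference $\rho(T_B\cup Y')-\rho(Y')$ equals the number of nonredundant edges in $T_B$. By symmetry this number depends only on $|A|$ and $|B|$; call it $a_{|A|}$. Put $a_0=\rho(K(B))$, and $a_j=0$ for $j>r$.

Now let $A$ be a nonempty maximal face of a complex $\Delta$. If $|A|>r$, then $L(\Delta)=L(\Delta-A)$. Otherwise
$$L(\Delta)=T_B\cup L(\Delta-A),\qquad Y_B\subseteq L(\Delta-A)\subseteq Y.$$
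In both cases $\rho(L(\Delta))-\rho(L(\Delta-A))=a_{|A|}$. The lemma follows by induction on the number of faces. ∎

## 8. Concluding remarks

Under the stated complexity assumptions, the width decides whether a matroidal node-deletion problem has a constant ratio. When it does, the width determines the best ratio up to an additive logarithmic term. We have not determined that ratio exactly, and we do not know whether the term $(r+1)\ln m$ is necessary for fixed edge types.

A second question concerns properties that require independence in several matroids on the same edges. Our algorithms apply after each edge is replaced by copies of different types, one for each matroid. The lower bounds do not transfer, because they choose the edges of each type freely. Whether such properties can have approximability strictly between constant and logarithmic is left open.
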